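\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\oW}{\overline W}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title[A spectral form of Polyak's theorem]{A spectral form of Polyak's theorem for any number of quadratic forms on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the closure of the joint numerical range of $k\ge2$ bounded selfadjoint operators on a given real Hilbert space, convex or not, is determined by the lowest $k-1$ min-max values of their linear combinations. The number $k-1$ is optimal for every $k$, and the case $k=2$ gives the convexity theorems of Brickman and Polyak. On complex spaces the optimal number is $\lfloor k/2\rfloor$. We deduce a dimension-free stability theorem and, for quadratic functions whose quadratic parts have a positive invertible combination, a non-homogeneous version. When that combination has nonnegative coefficients we also obtain an S-procedure type result for any number of constraints.
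\end{abstract}

\maketitle

\section{Introduction}

By a theorem of Polyak \cite{Polyak}, which builds on work of Dines \cite{Dines} and Brickman \cite{Brickman}, three quadratic forms on $\R^n$, $n\ge3$, with a positive definite linear combination have a closed convex joint image. Contino, Fongi and Muro \cite{CFM} showed that on infinite dimensional Hilbert spaces convexity survives and closedness does not. Applications such as the S-lemma rest on one consequence of convexity: the closure of the joint image is determined by the set of positive semidefinite linear combinations. With four or more forms convexity fails, and that set determines only the closed convex hull.

Our aim is to find what takes its place. When the definite combination is invertible, we may normalize it to be the identity. The joint image of $k+1$ forms is then the cone over a joint numerical range
$$
W(A)=\{(\PI{A_1x}{x},\dots,\PI{A_kx}{x}):\|x\|=1\}.
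$$
Let $\mu_1^A(\lambda)\le\mu_2^A(\lambda)\le\cdots$ be the min-max values of $\lambda_1A_1+\dots+\lambda_kA_k$; for matrices these are the eigenvalues. The main result, Theorem \ref{main}, says that for $k\ge2$ and any two $k$-tuples $A,B$ of bounded selfadjoint operators on a real Hilbert space,
$$
\mu_j^A=\mu_j^B\ \text{ for } j=1,\dots,k-1
\qquad\Longrightarrow\qquad
\overline{W(A)}=\overline{W(B)}.
$$
No compactness, genericity or multiplicity assumption is made. Example \ref{sharp} shows that $k-2$ functions do not suffice, for any $k$. On complex spaces the corresponding number is $\lfloor k/2\rfloor$. The cases in which these numbers equal one are exactly the classical convexity theorems of Brickman and Polyak, of Toeplitz and Hausdorff, and of Au-Yeung and Poon \cite{AYP}.

The closest earlier results concern matrices. Kippenhahn \cite{Kipp} recovered the numerical range from the characteristic polynomial of a pencil. Plaumann, Sinn and Weis \cite{PSW} extended his theorem to any $k$, for the convex hull of $W(A)$. The set $W(A)$ itself is the support of the numerical measure, or shadow \cite{GS,GZ}. It follows that \emph{all} the eigenvalues together determine it (Lemma \ref{shadow}, which we regard as known). That argument needs the uniform measure on the sphere, and its data grow with the dimension. Agrachev and Lerario \cite{AL} describe the homology of intersections of real quadrics by a spectral sequence whose differentials involve bundles of eigenvectors. For three forms with a smooth spectral curve, this leads to a criterion for a common zero in terms of the determinant and the signature \cite[Theorem 1.1]{BD}; in our notation this is a case of $k=3$. We know of no earlier theorem that determines the nonconvex range, for arbitrary $k$, from a number of eigenvalue functions independent of the dimension.

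The difficulty lies in multiple eigenvalues. They produce flat pieces of the boundary which may be solid or hollow, and which are themselves joint numerical ranges of fewer operators. We show that almost every nearest point lies in a piece of dimension $r$ with at most $k-1-r$ eigenvalues below it (Proposition \ref{nearest}). This leaves enough eigenvalues to identify the piece by induction. The proof also yields a formula that reconstructs the closed range from such pieces (Theorem \ref{reconstruction}). Section 3 treats non-homogeneous functions, and Section 4 contains the applications.

\section{Spectral determination: the homogeneous case}

We begin by fixing notation. Unless otherwise stated, $\HH$ and $\KK$ are nonzero real Hilbert spaces of arbitrary dimension. We write $S_\HH$ for the unit sphere and $GL(\HH)^+$ for the set of bounded positive invertible operators. A \emph{$k$-tuple on $\HH$} is a family $A=(A_1,\dots,A_k)$ of bounded selfadjoint operators. For $\lambda\in\R^k$ and $x\in\HH$ we put
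$$
A(\lambda)=\sum_i\lambda_iA_i,\qquad F_A(x)=(\PI{A_ix}{x})_{i=1}^k,\qquad W(A)=F_A(S_\HH),
$$
and $\oW(A)$ is the closure of $W(A)$. The Euclidean product and norm of $\R^k$ are written $\lambda\cdot y$ and $|y|$.

For a bounded selfadjoint $T$, the index $\ind T$ is the dimension of the spectral subspace of $T$ for $(-\infty,0)$. Equivalently, it is the supremum of the dimensions of the subspaces on which $T$ is negative definite. The min-max values are
$$
\mu_j(T)=\inf_{\dim V=j}\ \max_{x\in S_V}\PI{Tx}{x},
$$
with $\mu_j(T)=+\infty$ for $j>\dim\HH$ and $\mu_0(T)=-\infty$. By the spectral theorem,
\begin{equation}\label{index}
\mu_j(T)<t\iff\ind(T-tI)\ge j .
\end{equation}
For $1\le j\le\dim\HH$, the number $\mu_j(T)$ lies in the spectrum of $T$ and is a $1$-Lipschitz function of $T$. We write $\mu^A_j(\lambda)=\mu_j(A(\lambda))$. Since $\mu_1^A(\lambda)=\min_{y\in\oW(A)}\lambda\cdot y$, the function $\mu^A_1$ determines $\conv\oW(A)$. By Ky Fan's principle, for $j\le\dim\HH$ the sum $\mu_1^A(\lambda)+\dots+\mu^A_j(\lambda)$ is the infimum of the traces of the $j$-dimensional compressions of $A(\lambda)$. It is therefore concave in $\lambda$.

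We denote one-sided directional derivatives by $f'(\lambda;\eta)$. If $f:\R^k\to\R$ is concave, its superdifferential $\partial f(\lambda)$ is the compact convex set such that $f'(\lambda;\eta)=\min_{y\in\partial f(\lambda)}\eta\cdot y$ for all $\eta$. We rely on two classical facts. The first is Alexandrov's theorem \cite[Theorems 13.2 and 13.51]{RW}, and the second is due to Anderson and Klee \cite{AK}.

\begin{theorem}\label{tools}
Let $f:\R^k\to\R$ be concave.
\begin{itemize}
\item[(i)] There is a Borel set $G$ of full measure on which $f$ is differentiable and such that, for every $z\in G$, some symmetric matrix $Q(z)$ satisfies
\begin{align*}
f(z+h)&=f(z)+\nabla f(z)\cdot h+\tfrac12\,h\cdot Q(z)h+o(|h|^2),\\
\nabla f(z+h)&=\nabla f(z)+Q(z)h+o(|h|)\qquad(z+h\in G).
\end{align*}
\item[(ii)] For $1\le r\le k$, the set $\{\lambda:\dim\partial f(\lambda)\ge r\}$ has Hausdorff dimension at most $k-r$.
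\end{itemize}
\end{theorem}

Joint images need not be closed \cite[Examples 2.3 and 2.4]{CFM}, so we enlarge the space, in the manner of Berberian \cite{Berb}. Fix a free ultrafilter $\UU$ on $\mathbb N$. The ultraproduct $\hat\HH$ of Hilbert spaces $\HH_n$ is the Hilbert space of bounded sequences $(x_n)$, $x_n\in\HH_n$, with inner product $\lim_\UU\PI{x_n}{y_n}$, modulo null vectors. A bounded sequence of $k$-tuples $A^n$ on $\HH_n$ induces a $k$-tuple $\hat A$ on $\hat\HH$.

\begin{lemma}\label{ultra}
We have $\mu_j^{\hat A}(\lambda)=\lim_\UU\mu_j^{A^n}(\lambda)$ and $W(\hat A)=\{\lim_\UU y_n:y_n\in W(A^n)\}$.
\end{lemma}

\begin{proof}
By the Gram--Schmidt process, the orthonormal $j$-frames of $\hat\HH$ are exactly those represented by $j$-frames of $\HH_n$ that are orthonormal for $\UU$-almost every $n$. The matrix of $\hat A_i$ in such a frame is the limit of the matrices of $A^n_i$. Both assertions follow.
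\end{proof}

For a single tuple $A$ on $\HH$, the symbol $\hat A$ refers to the constant sequence. Then $\HH\subset\hat\HH$, $\mu_j^{\hat A}=\mu_j^A$ and $W(\hat A)=\oW(A)$.

A \emph{level} of $A$ is a pair $(\lambda,d)$, with $\lambda\ne0$ and $d\ge0$, such that
$$
\mu^A_d(\lambda)<\mu^A_{d+1}(\lambda)<\infty .
$$
The number $\mu^A_{d+1}(\lambda)$ is then an approximate eigenvalue of $A(\lambda)$, and hence an eigenvalue of $\hat A(\lambda)$. We denote by $A^{\lambda,d}$ the compression of $\hat A$ to its eigenspace, and by $r(\lambda,d)$ the dimension of the affine hull of $W(A^{\lambda,d})$. Thus
\begin{equation}\label{flat}
\oW(A^{\lambda,d})\subset\oW(A)\cap\{y:\lambda\cdot y=\mu^A_{d+1}(\lambda)\},\qquad r(\lambda,d)\le k-1 .
\end{equation}
The next lemma is the usual first order perturbation formula, in a form that remains valid at the bottom of the essential spectrum.

\begin{lemma}\label{local}
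Let $(\lambda,d)$ be a level of $A$. For all $j\ge1$ and $\eta\in\R^k$,
$$
\mu_j^{A^{\lambda,d}}(\eta)=\lim_{s\downarrow0}\frac{\mu^A_{d+j}(\lambda+s\eta)-\mu^A_{d+1}(\lambda)}{s}\in\R\cup\{+\infty\}.
$$
\end{lemma}

\begin{proof}
Put $T=A(\lambda)-\mu^A_{d+1}(\lambda)I$, $S=A(\eta)$ and $E=\ker\hat T$. The quotient in the statement is $q(s)=\mu_{d+j}(T+sS)/s$. By \eqref{index}, the negative spectral subspace $M$ of $T$ has dimension $d$. So $T\le-\gamma I$ on $M$ for some $\gamma>0$, and $M\perp E$ in $\hat\HH$.

Let $V\subset E$ have dimension $j$, and let $b=\max_{v\in S_V}\PI{\hat Sv}{v}$. There are constants $C,C'$ such that, for $u\in M$, $v\in V$ and small $s>0$,
$$
\PI{(\hat T+s\hat S-sbI)(u+v)}{u+v}\le-\gamma\|u\|^2+Cs(\|u\|^2+\|u\|\|v\|)\le C's^2\|u+v\|^2 .
$$
By Lemma \ref{ultra}, $q(s)\le b+C's$. Hence $\limsup_{s\downarrow0} q(s)\le\mu_j^{A^{\lambda,d}}(\eta)$.

Conversely, let $b>\liminf_{s\downarrow0} q(s)$ be real. There are $s_n\downarrow0$ and subspaces of $\HH$ of dimension $d+j$ on which $T+s_nS\le s_nbI$. Each of them contains a $j$-dimensional subspace $V_n\subset M^\perp$. Since $M^\perp$ reduces $T$ and $T\ge0$ there, every unit vector $v\in V_n$ satisfies
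$$
\PI{Sv}{v}\le b,\qquad\|Tv\|^2\le\|T\|\PI{Tv}{v}\le s_n\|T\|(|b|+\|S\|).
$$
The ultraproduct of the $V_n$ is therefore a $j$-dimensional subspace of $E$ on which $\hat S\le bI$. Hence $\mu_j^{A^{\lambda,d}}(\eta)\le b$.
\end{proof}

We call an integer $J$ \emph{admissible} for a $k$-tuple on $\HH$ if either $J=k$, or $J=k-1\ge1$ and $\dim\HH\ge2k-1$. The following proposition is the main step. Bounding an index by the number of constraints, as in Step 1 of its proof, is a familiar use of second order optimality; see \cite[Chapter 20]{AS} and \cite{Yuan}. The induction requires more, namely that the dimension of the flat piece can be added to the index.

\begin{proposition}\label{nearest}
Let $J$ be admissible for the $k$-tuple $A$. Almost every $z\in\R^k\setminus\oW(A)$ has a unique nearest point $y$ in $\oW(A)$, and for $\lambda=y-z$ there is a level $(\lambda,d)$ such that $y\in W(A^{\lambda,d})$ and
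\begin{equation}\label{budget}
d+\max\{r(\lambda,d),1\}\le J .
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi(z)=\frac12\operatorname{dist}(z,\oW(A))^2$. The function $\psi(z)-\frac12|z|^2$ is a minimum of affine functions. So the expansions of Theorem \ref{tools}(i) hold for $\psi$, on a set $G$ and with matrices $Q(z)$. Write $\lambda(z)=-\nabla\psi(z)$.

Take $z\in G\setminus\oW(A)$ and a nearest point $y$. We have $\psi\le\frac12|\cdot-y|^2$, with equality at $z$. Hence $\lambda:=\lambda(z)=y-z$, and $y$ is unique. Put $Q=Q(z)$. Since $\psi(z+s\lambda)=\frac12(1-s)^2|\lambda|^2$ for $0\le s\le1$, we have $\lambda\cdot Q\lambda=|\lambda|^2>0$.

\smallskip
\emph{Step 1: there is a level $(\lambda,d)$ with $y\in W(A^{\lambda,d})$ and $d+1\le\rank Q$.}
Write $F=F_{\hat A}$, choose $x\in S_{\hat\HH}$ with $F(x)=y$, and put $T=\hat A(\lambda)-(\lambda\cdot y)I$. For $v\perp x$ let $Dv=(2\PI{\hat A_ix}{v})_{i=1}^k$. The curve
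$$
y(s)=F\Big(\frac{x+sv}{\|x+sv\|}\Big)=y+sDv+s^2\big(F(v)-\|v\|^2y\big)+O(s^3)
$$
lies in $\oW(A)$ and is closest to $z$ at $s=0$. Thus $2\PI{Tx}{v}=\lambda\cdot Dv=0$. As $\PI{Tx}{x}=0$ too, we get $Tx=0$. Moreover,
$$
\psi(z+sDv)\le\tfrac12|y(s)-z-sDv|^2=\psi(z)+s^2\PI{Tv}{v}+O(s^3),
$$
and comparison with the expansion of $\psi$ gives
$$
Dv\cdot QDv\le2\PI{Tv}{v}\qquad(v\perp x).
$$
The negative spectral subspace $M$ of $T$ is orthogonal to $x$. By the last inequality, $D:M\to\lambda^\perp$ is injective and $Q$ is negative definite on $D(M)$. Let $d=\dim M$. Since $Q$ also has a positive eigenvalue, $d+1\le\rank Q$. Finally, $\mu_d(T)<0=\mu_{d+1}(T)$ because $Tx=0$. So $(\lambda,d)$ is a level and $y\in W(A^{\lambda,d})$.

\smallskip
\emph{Step 2: $\rank Q\le k-r(\lambda,d)$ for almost every $z$.}
Let $\sigma_j=\mu_1^A+\dots+\mu_j^A$ for $j\le\min\{k,\dim\HH\}$, with $\sigma_0=0$. By Lemma \ref{local}, $\sigma_{d+1}'(\lambda;\eta)=\sigma_d'(\lambda;\eta)+\mu_1^{A^{\lambda,d}}(\eta)$. That is,
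$$
\partial\sigma_{d+1}(\lambda)=\partial\sigma_d(\lambda)+\conv\oW(A^{\lambda,d}),
$$
and in particular $\dim\partial\sigma_{d+1}(\lambda)\ge r(\lambda,d)$.

Fix $1\le r\le k$ and put $p=k-r+1$. By Theorem \ref{tools}(ii), the points at which some $\partial\sigma_j$ has dimension at least $r$ lie in a Borel set $\Gamma$ of zero $p$-dimensional Hausdorff measure. It suffices to prove that $\{z\in G:\lambda(z)\in\Gamma,\ \rank Q(z)\ge p\}$ is a null set. It is a finite union of measurable sets
$$
Z_L=\{z\in G:\lambda(z)\in\Gamma,\ Q(z)\text{ is injective on }L\},
$$
where $L$ runs over the $p$-dimensional coordinate subspaces. For each $z\in Z_L$, the expansion of $\nabla\psi$ gives an integer $n$ such that
$$
|\lambda(z')-\lambda(z)|\ge|z'-z|/n\quad\text{whenever } z'\in G\cap(z+L),\ |z'-z|<1/n .
$$
Split a slice $Z_L\cap(a+L)$ according to $n$, and then into countably many pieces of diameter less than $1/n$. Each piece is a Lipschitz image of a subset of $\Gamma$. So every slice has zero $p$-dimensional measure, and $Z_L$ is null by Fubini's theorem.

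\smallskip
Steps 1 and 2 give $d+r(\lambda,d)\le k-1$. This implies \eqref{budget} unless $J=d=k-1$.

\smallskip
\emph{Step 3: if $k\ge2$ and $\dim\HH\ge2k-1$, then $d\ne k-1$.}
Since $z\notin W(\hat A)$, each $k$-dimensional subspace $V\subset\hat\HH$ gives a smooth map between closed $(k-1)$-dimensional manifolds,
$$
\Theta_V:\mathbb P(V)\to S^{k-1},\qquad\Theta_V([v])=\frac{F(v)-z}{|F(v)-z|}\quad(\|v\|=1).
$$
Any two such subspaces are joined by a path in the Grassmannian of their sum. So the degree modulo $2$ of $\Theta_V$ (see \cite[\S4]{Milnor}) does not depend on $V$. Diagonalizing a $(2k-1)$-dimensional compression of $A_1-z_1I$, we find a $V$ on which this operator is semidefinite. For that $V$ the map $\Theta_V$ is not onto, so the degree is $0$.

Suppose that $d=k-1$, and take $V=M\oplus\R x$. If $v\in S_V$ and $\Theta_V([v])=\lambda/|\lambda|$, then $F(v)=z+s\lambda$, where $s\ge1$ because $y$ is the nearest point. Thus $\PI{Tv}{v}=(s-1)|\lambda|^2\ge0$, which forces $v=\pm x$. The differential of $\Theta_V$ at $[x]$ is the bijection $D/|\lambda|:M\to\lambda^\perp$. So $\lambda/|\lambda|$ is a regular value with exactly one preimage, and the degree is $1$. This is a contradiction.
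\end{proof}

Let $\Sigma_J(A)$ be the closure of the union of the sets $\oW(A^{\lambda,d})$, over all levels satisfying \eqref{budget}. We call $c\in\R^k$ a \emph{$J$-center} of $A$ if
$$
\mu_J^A(\lambda)\le\lambda\cdot c\quad\text{for all }\lambda\in\R^k .
$$
Centers always exist when $\dim\HH=\infty$. Indeed, take a weakly null sequence of unit vectors $e_n$ such that $F_A(e_n)$ converges to some $c$. Then
\begin{equation}\label{ess}
\mu_j^A(\lambda)\le\min\sigma_{\rm ess}(A(\lambda))\le\lambda\cdot c\quad\text{for all $j$ and $\lambda$},
\end{equation}
because the spectral projection of $A(\lambda)$ for $(-\infty,t)$ has finite rank if $t<\min\sigma_{\rm ess}(A(\lambda))$, and infinite rank if $t>\min\sigma_{\rm ess}(A(\lambda))$.

The next theorem rebuilds the range from its flat pieces. It shows in particular that $\oW(A)$ is star-shaped about every $J$-center. Star-shapedness about points of suitable higher rank numerical ranges was proved by Li and Poon \cite[Theorem 3.6]{LP}.

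\begin{theorem}\label{reconstruction}
Let $J$ be admissible for the $k$-tuple $A$. Then $\Sigma_J(A)$ is a subset of $\oW(A)$ that contains its boundary. If $c$ is a $J$-center of $A$, then
$$
\oW(A)=\bigcup_{y\in\Sigma_J(A)}[c,y].
$$
\end{theorem}

\begin{proof}
The inclusion $\Sigma_J(A)\subset\oW(A)$ follows from \eqref{flat}. A boundary point $y_0$ is a limit of points $z$ as in Proposition \ref{nearest}. Their nearest points lie in $\Sigma_J(A)$ and within $2|z-y_0|$ of $y_0$. So $y_0\in\Sigma_J(A)$.

Let $c$ be a $J$-center, and let $\psi$ be as in the previous proof. For almost every $z\notin\oW(A)$ we have $d+1\le J$, and hence
$$
\nabla\psi(z)\cdot(z-c)=|\lambda|^2+\lambda\cdot c-\mu^A_{d+1}(\lambda)\ge0 .
$$
On $\oW(A)$ we have $\nabla\psi=0$. Since $\psi$ is locally Lipschitz, it is nondecreasing along almost every ray issuing from $c$, and by continuity along all of them. Therefore $[c,y]\subset\oW(A)$ for every $y\in\oW(A)$. Conversely, each point of the compact set $\oW(A)$ lies on a segment joining $c$ to a boundary point.
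\end{proof}

The tuples $A^{\lambda,d}$ may act on spaces of small dimension and have no center. Their ranges may be ellipses or spheres, for instance. The following two lemmas deal with this case.

\begin{lemma}\label{nocenter}
Let $A$ and $B$ be $k$-tuples on $\HH$ and $\KK$, let $J\ge1$, and suppose that $\mu_j^A=\mu_j^B$ for $j\le J$. If there is no $J$-center, then $\HH$ and $\KK$ are finite dimensional, and $A(\lambda)$ and $B(\lambda)$ have the same characteristic polynomial for every $\lambda$.
\end{lemma}

\begin{proof}
Both spaces are finite dimensional by \eqref{ess}. Write
$$
\det(tI-A(\lambda))=g\,h_A,\qquad\det(tI-B(\lambda))=g\,h_B,
$$
where $g,h_A,h_B\in\R[\lambda,t]$ are homogeneous and monic in $t$, and $h_A,h_B$ are coprime. We must show that $h_A=h_B=1$. Suppose, say, that $h_A$ has positive degree.

The resultant of $h_A$ and $h_B$ with respect to $t$ is a nonzero polynomial. So for a dense set of $\lambda$, the polynomials $h_A(\lambda,\cdot)$ and $h_B(\lambda,\cdot)$ have no common root. Fix such a $\lambda$. By hypothesis, every $t<\mu_J^A(\lambda)$ has the same multiplicity as an eigenvalue of $A(\lambda)$ and of $B(\lambda)$. It then has the same multiplicity as a root of $h_A(\lambda,\cdot)$ and of $h_B(\lambda,\cdot)$, and this multiplicity must be zero. Hence all the roots of $h_A(\lambda,\cdot)$, which are real, are at least $\mu_J^A(\lambda)$.

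By homogeneity, the mean of the roots of $h_A(\lambda,\cdot)$ is a linear function $\lambda\cdot c$. Thus $\mu_J^A(\lambda)\le\lambda\cdot c$ on a dense set. In particular $\mu^A_J$ is finite and continuous, so $c$ is a $J$-center. This is a contradiction.
\end{proof}

\begin{lemma}\label{shadow}
Let $A$ and $B$ be $k$-tuples on $\R^n$ such that $A(\lambda)$ and $B(\lambda)$ have the same characteristic polynomial for every $\lambda$. Then $W(A)=W(B)$.
\end{lemma}

\begin{proof}
We use the numerical measure of \cite{GS,GZ}. Let $x$ be uniformly distributed on the unit sphere. The law of $\lambda\cdot F_A(x)=\PI{A(\lambda)x}{x}$ depends only on the eigenvalues of $A(\lambda)$. So the laws of $F_A(x)$ and $F_B(x)$ have the same Fourier transform, and they coincide. Their supports are $W(A)$ and $W(B)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $A$ and $B$ be $k$-tuples of bounded selfadjoint operators on real Hilbert spaces $\HH$ and $\KK$. Then $\oW(A)=\oW(B)$ in each of the following cases:
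\begin{itemize}
\item[(a)] $\mu_j^A=\mu_j^B$ for $j\le k$;
\item[(b)] $k\ge2$, $\mu_j^A=\mu_j^B$ for $j\le k-1$, and the dimensions of $\HH$ and $\KK$ are equal or are both at least $2k-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that (b) holds with $\dim\HH=\dim\KK=n\le2k-2$. Since $\mu_{n+1-j}(T)=-\mu_j(-T)$, all the eigenvalues of $A(\lambda)$ and $B(\lambda)$ agree, and Lemma \ref{shadow} applies.

In the remaining cases there is a $J$, admissible for both tuples, such that $\mu_j^A=\mu_j^B$ for $j\le J$. We argue by induction on $k$. The two tuples have the same $J$-centers. If there are none, we conclude by Lemmas \ref{nocenter} and \ref{shadow}. Otherwise, by Theorem \ref{reconstruction}, it suffices to prove that $\Sigma_J(A)=\Sigma_J(B)$.

The tuples have the same levels $(\lambda,d)$ with $d<J$. For these levels, Lemma \ref{local} gives
\begin{equation}\label{inherit}
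\mu_j^{A^{\lambda,d}}=\mu_j^{B^{\lambda,d}}\qquad(1\le j\le J-d).
\end{equation}
Taking $j=1$, we see that $\oW(A^{\lambda,d})$ and $\oW(B^{\lambda,d})$ have the same convex hull. So they have the same affine hull $\Pi$, of dimension $r\le k-1$, and \eqref{budget} selects the same levels for $A$ and $B$.

Consider one of the selected levels. If $r=0$, which is the only possibility when $k=1$, the two sets are the same point. Otherwise $1\le r\le J-d$. Choose a linear map $P:\R^k\to\R^r$ that is injective on $\Pi$. Applying $P$ to $A^{\lambda,d}$ and $B^{\lambda,d}$ gives two $r$-tuples with closed ranges $P\oW(A^{\lambda,d})$ and $P\oW(B^{\lambda,d})$. By \eqref{inherit}, their first $r$ min-max functions agree. As $r<k$, case (a) of the induction hypothesis shows that these closed ranges are equal. Hence $\oW(A^{\lambda,d})=\oW(B^{\lambda,d})$, and $\Sigma_J(A)=\Sigma_J(B)$.
\end{proof}

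\begin{corollary}\label{complex}
Let $k\ge2$, and let $A$ and $B$ be $k$-tuples on complex Hilbert spaces whose dimensions are equal or are both at least $k$. If the min-max functions, defined with complex subspaces, satisfy $\mu_j^A=\mu_j^B$ for $j\le\lfloor k/2\rfloor$, then $\oW(A)=\oW(B)$.
\end{corollary}

\begin{proof}
Passing to the underlying real spaces preserves the ranges, doubles the dimensions and, by \eqref{index}, repeats each min-max value twice. Since $2\lfloor k/2\rfloor\ge k-1$, Theorem \ref{main}(b) applies.
\end{proof}

\begin{remark}\label{classical}
The tuples $A$ and $A\oplus A$ have the same function $\mu_1$, and $W(A\oplus A)$ contains every segment with endpoints in $W(A)$. So $\oW(A)$ is convex whenever $\mu_1$ alone suffices above. Applied to finite dimensional compressions, this gives the convexity of $W(A)$ itself. We recover Brickman's theorem (real, $k=2$, dimension at least $3$), the Toeplitz--Hausdorff theorem (complex, $k=2$) and the theorem of \cite{AYP} (complex, $k=3$, dimension at least $3$). None of them was used in the proof.
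\end{remark}

The next example shows that neither $k-1$ nor $\lfloor k/2\rfloor$ can be lowered.

\begin{example}\label{sharp}
Let $k\ge2$ and $\HH=\R\oplus\R^{k-2}\oplus\ell_2$. Define $k$-tuples $A$ and $B$ by
\begin{align*}
F_A(s,u,w)&=(su,\ \|w\|^2-|u|^2,\ s^2),\\
F_B(s,u,w)&=(su,\ \|w\|^2-w_1^2-|u|^2,\ s^2).
\end{align*}
Both maps vanish on a subspace of dimension $k-2$, so $\mu_j^A\le0$ and $\mu^B_j\le0$ for $j\le k-2$. Also, $B$ is orthogonally equivalent to $A\oplus0$, so $A(\lambda)-tI$ and $B(\lambda)-tI$ have the same index for $t\le0$. By \eqref{index}, $\mu_j^A=\mu_j^B$ for $j\le k-2$.

The point $p=(0,\dots,0,\frac12)$ belongs to $W(B)$: take $s=w_1=2^{-1/2}$. On the other hand, if $F_A(s_n,u_n,w_n)\to p$, then $s_n^2\to\frac12$, $u_n\to0$ and $w_n\to0$. This is impossible for unit vectors, so $p\notin\oW(A)$.

In the complex case, use $\mathbb C\oplus\mathbb C^{\lfloor k/2\rfloor-1}\oplus\ell_2$, replace $su$, $s^2$, $w_1^2$ by $\bar su$, $|s|^2$, $|w_1|^2$, and append a zero form if $k$ is odd.
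\end{example}

We now state the result under Polyak's hypothesis. For $m=3$, condition \eqref{truncated} says that the two tuples have the same positive semidefinite combinations, and the choice $B=A\oplus A$ gives convexity.

\begin{theorem}\label{polyak}
Let $m\ge3$, and let $A$ and $B$ be $m$-tuples on real Hilbert spaces $\HH$ and $\KK$ whose dimensions are equal or are both at least $2m-3$. Suppose that each tuple has a positive invertible linear combination, and that
\begin{equation}\label{truncated}
\min\{\ind A(\lambda),m-2\}=\min\{\ind B(\lambda),m-2\}\quad\text{for all }\lambda\in\R^m .
\end{equation}
Then $\overline{F_A(\HH)}=\overline{F_B(\KK)}$.
\end{theorem}

\begin{proof}
Let $A(\alpha)\in GL(\HH)^+$ and $B(\beta)\in GL(\KK)^+$. By \eqref{truncated}, $B(\alpha)\ge0$ and $A(\beta)\ge0$, so $\alpha+\beta$ serves for both tuples. After a common linear change of coordinates in $\R^m$, the operators $A_m$ and $B_m$ are positive and invertible. Replacing each $A_i$ by $A_m^{-1/2}A_iA_m^{-1/2}$ changes neither the image nor the indices, and likewise for $B$. So we may assume that $A=(A',I)$ and $B=(B',I)$, where $A'$ and $B'$ are $(m-1)$-tuples.

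By \eqref{index} and \eqref{truncated}, $\mu_j^{A'}=\mu_j^{B'}$ for $j\le m-2$. Theorem \ref{main} gives $\oW(A')=\oW(B')$. Finally, $\overline{F_A(\HH)}=\{s(y,1):s\ge0,\ y\in\oW(A')\}$, and similarly for $B$.
\end{proof}

The closures cannot be omitted, because $A$ and $\hat A$ have the same min-max functions. They can be omitted when both tuples satisfy one of the conditions below. For $k=2$, the first condition is that of \cite[Lemma 2.6]{CFM}, whose weak compactness argument we follow.

\begin{proposition}\label{closed}
Let $k\ge2$, and let $A$ be a $k$-tuple on an infinite dimensional real Hilbert space. Then $W(A)$ is closed in each of the following cases:
\begin{itemize}
\item[(i)] the $A_i$ are compact and $F_A$ vanishes on a subspace of dimension $k-1$;
\item[(ii)] $\mu^A_{k-1}(\lambda)<\min\sigma_{\rm ess}(A(\lambda))$ for every $\lambda\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
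Let $y=\lim F_A(x_n)$, where the unit vectors $x_n$ converge weakly to $x$. If $\|x\|=1$, then $y=F_A(x)$. Otherwise the vectors $e_n=(x_n-x)/\|x_n-x\|$ are weakly null. Along a subsequence $F_A(e_n)$ converges to some $c$, and $y=F_A(x)+(1-\|x\|^2)c$.

We claim that $c$ is a $(k-1)$-center of the compression of $A$ to some finite dimensional subspace $V$. In case (i) this is clear, since $c=0$. In case (ii), by \eqref{ess}, for each unit $\lambda$ there is a $(k-1)$-dimensional subspace on which $A(\lambda)-(\lambda\cdot c)I$ is negative definite. The same subspace serves in a neighborhood of $\lambda$, so the sum of finitely many of them will do.

Enlarge $V$ so that $x\in V$ and $\dim V\ge2k-1$. The range of the compression is compact, and by Theorem \ref{reconstruction} it is star-shaped about $c$. Therefore it contains $y$.
\end{proof}

The dimension in (i) is optimal. If $\|w\|^2$ is replaced by $\sum_nw_n^2/n$ in the map $F_A$ of Example \ref{sharp}, the operators become compact, $F_A$ still vanishes on a subspace of dimension $k-2$, and $p\in\oW(A)\setminus W(A)$.

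\section{The non-homogeneous case}

A \emph{quadratic map} is a map $\Phi=(\phi_1,\dots,\phi_m):\HH\to\R^m$ of the form
$$
\phi_i(x)=\PI{A_ix}{x}+\PI{x}{a_i}+b_i,
$$
where $A$ is an $m$-tuple on $\HH$, $a_i\in\HH$ and $b_i\in\R$. We call $\Phi$ \emph{definite} if $A(\beta)\in GL(\HH)^+$ for some $\beta\in\R^m$. For $j\ge1$, its \emph{$j$-th dual function} is
$$
g_j^\Phi(\lambda)=\inf_V\ \max_{x\in V}\ \lambda\cdot\Phi(x)\in[-\infty,+\infty],
$$
where $V$ runs over the $(j-1)$-dimensional affine subspaces on which $\lambda\cdot\Phi$ is strictly concave. Thus $g_1^\Phi(\lambda)=\inf_x\lambda\cdot\Phi(x)$ is the Lagrangian dual function, which determines the closed convex hull of $\Phi(\HH)$. The next $m-2$ functions supply what the convex hull loses.

\begin{theorem}\label{nonhom}
Let $m\ge2$, and let $\Phi:\HH\to\R^m$ and $\Psi:\KK\to\R^m$ be definite quadratic maps on real Hilbert spaces whose dimensions are equal or are both at least $2m-2$. If $g_j^\Phi=g_j^\Psi$ for $j\le m-1$, then $\overline{\Phi(\HH)}=\overline{\Psi(\KK)}$.
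\end{theorem}

\begin{proof}
We homogenize as in \cite{Polyak,CFM}. Let $\tilde A$ be the $(m+1)$-tuple on $\HH\oplus\R$ whose forms are
$$
\PI{A_ix}{x}+t\PI{x}{a_i}+t^2b_i\quad(1\le i\le m)\qquad\text{and}\qquad t^2 .
$$
Then $F_{\tilde A}(x,t)=t^2(\Phi(x/t),1)$ for $t\ne0$. Hence $y\in\overline{\Phi(\HH)}$ if and only if $(y,1)\in\overline{F_{\tilde A}(\HH\oplus\R)}$. Completing the square shows that $\tilde A(\beta,\tau)$ is positive and invertible for large $\tau$. We claim that, for $\lambda\in\R^m$ and $\gamma\in\R$,
\begin{equation}\label{dual}
g_j^\Phi(\lambda)<\gamma\iff\ind\tilde A(\lambda,-\gamma)\ge j .
\end{equation}

Suppose that $\lambda\cdot\Phi$ is strictly concave and less than $\gamma$ on a $(j-1)$-dimensional affine subspace $V$. Then $\tilde A(\lambda,-\gamma)$ is negative definite on the $j$-dimensional span of $V\times\{1\}$. Conversely, suppose that $\tilde A(\lambda,-\gamma)$ is negative definite on a $j$-dimensional subspace. After a small perturbation, this subspace is not contained in $\{t=0\}$. Its section by $\{t=1\}$ is then a $(j-1)$-dimensional affine subspace on which $\lambda\cdot\Phi$ is strictly concave, with maximum less than $\gamma$. This proves \eqref{dual}.

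By \eqref{dual}, the homogenizations of $\Phi$ and $\Psi$ satisfy \eqref{truncated}, with $m+1$ in place of $m$. Theorem \ref{polyak} finishes the proof.
\end{proof}

\begin{remark}
For $m=2$ and $\dim\HH\ge2$, the choice $\Psi(x,x')=\frac12(\Phi(x)+\Phi(x'))$ shows that $\overline{\Phi(\HH)}$ is convex. In finite dimension definite maps are proper and have closed images, so this is Polyak's theorem for two non-homogeneous functions.

The number $m-1$ is optimal for every $m\ge2$. On $\R^{m-2}\oplus\ell_2$, consider the definite maps
\begin{align*}
\Phi(u,w)&=(u,\ \|w\|^2-|u|^2,\ \|w\|^2+|u|^2),\\
\Psi(u,w)&=(u,\ \|w\|^2-w_1^2-|u|^2,\ \|w\|^2+|u|^2).
\end{align*}
Up to a common change of coordinates, their homogenizations are $(A,I)$ and $(B,I)$, with $A$ and $B$ as in Example \ref{sharp} for $k=m$. So their first $m-2$ dual functions agree, by \eqref{index} and \eqref{dual}. However, $(0,\dots,0,1)$ is in the image of $\Psi$ and not in the closure of the image of $\Phi$.
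\end{remark}

\section{Applications}

Since Theorem \ref{main} holds on arbitrary Hilbert spaces, it can be applied to ultraproducts. This gives a stability statement which, for matrices, is uniform in their size.

\begin{proposition}\label{stable}
For every $k\ge2$ and $\varepsilon>0$ there is $\delta=\delta(k,\varepsilon)>0$ with the following property. Let $A$ and $B$ be $k$-tuples of contractions on real Hilbert spaces of dimensions at least $2k-1$, and suppose that
$$
|\mu_j^A(\lambda)-\mu_j^B(\lambda)|\le\delta\qquad(|\lambda|=1,\ 1\le j\le k-1).
$$
Then the Hausdorff distance between $W(A)$ and $W(B)$ is at most $\varepsilon$.
\end{proposition}

\begin{proof}
Otherwise there are tuples $A^n,B^n$ satisfying the hypothesis with $\delta=1/n$, and points $y_n\in W(A^n)$ at distance greater than $\varepsilon$ from $W(B^n)$. By Lemma \ref{ultra}, the ultraproducts $\hat A$ and $\hat B$ satisfy hypothesis (b) of Theorem \ref{main}. But $\lim_\UU y_n\in W(\hat A)$ is at distance at least $\varepsilon$ from $W(\hat B)$, a contradiction.
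\end{proof}

For contractions the functions $\mu_j^A$ are $\sqrt k$-Lipschitz. So their values on a finite set of directions, depending only on $k$ and $\varepsilon$, determine the range up to $\varepsilon$.

Next we make Theorem \ref{reconstruction} fully explicit in the first case beyond Polyak's theorem, that of three forms on the sphere. Write $\mu_j=\mu_j^A$ and, for $\lambda\ne0$ and $j=1,2$, let
$$
C_j(\lambda)=\{y\in\R^3:\eta\cdot y\ge\mu_j'(\lambda;\eta)\text{ for all }\eta\}.
$$
Where $\mu_j$ is differentiable, this set is $\{\nabla\mu_j(\lambda)\}$. We call $\lambda$ \emph{conical} if $\dim C_1(\lambda)=2$ and $\mu_2'(\lambda;\eta)+\mu_2'(\lambda;-\eta)>0$ for some $\eta$.

\begin{proposition}\label{three}
Let $A$ be a $3$-tuple on an infinite dimensional real Hilbert space, and let $c$ be any $2$-center. Then $\oW(A)$ is the closure of the union of the segments $[c,y]$, where $y$ runs over the following sets, with $\lambda\ne0$:
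\begin{itemize}
\item[(i)] $C_1(\lambda)$, if $\lambda$ is not conical;
\item[(ii)] the relative boundary of $C_1(\lambda)$, if $\lambda$ is conical;
\item[(iii)] $C_2(\lambda)$, if $\mu_1(\lambda)<\mu_2(\lambda)$ and $\dim C_2(\lambda)\le1$.
\end{itemize}
\end{proposition}

\begin{proof}
We apply Theorem \ref{reconstruction} with $J=2$. The levels satisfying \eqref{budget} are those with $d=0$, and those with $d=1$ and $r\le1$. By Lemma \ref{local}, $\conv\oW(A^{\lambda,d})=C_{d+1}(\lambda)$. If $r\le1$, the set $\oW(A^{\lambda,d})$ is a connected subset of a line, so it equals $C_{d+1}(\lambda)$.

There remains the case $d=0$, $r=2$. The space $E$ on which $A^{\lambda,0}$ acts has dimension at least $2$. So $\mu_1(\lambda)=\mu_2(\lambda)$ and $\mu_2'(\lambda;\cdot)=\mu_2^{A^{\lambda,0}}$. If $\dim E\ge3$, compressing to a three dimensional subspace shows that $\lambda$ is not conical, and the planar set $W(A^{\lambda,0})$ is convex by Remark \ref{classical}. If $\dim E=2$, then $\mu_2'(\lambda;\eta)+\mu_2'(\lambda;-\eta)$ is the gap between the two eigenvalues of $A^{\lambda,0}(\eta)$, which is not always zero. So $\lambda$ is conical, and $W(A^{\lambda,0})$ is an affine image of a circle, namely the ellipse bounding $C_1(\lambda)$.
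\end{proof}

\subsection{S-Procedure}
With one quadratic constraint and a Slater point, the S-lemma says that the Lagrangian dual function determines the optimal value. With more constraints there is in general a duality gap. Under a definiteness assumption, $m$ dual functions determine the value of a problem with $m$ constraints, and only nonnegative multipliers are needed.

\begin{theorem}\label{sproc}
Let $m\ge1$, and let $\Phi=(\phi_0,\dots,\phi_m)$ and $\Psi=(\psi_0,\dots,\psi_m)$ be quadratic maps on real Hilbert spaces $\HH$ and $\KK$. Suppose that, for each map, some combination of the quadratic parts with nonnegative coefficients is positive and invertible. If $g_j^\Phi=g_j^\Psi$ on $\R^{m+1}_+$ for $j\le m$, then for every $\alpha\in\R^m$,
$$
\inf\{\phi_0(x):\phi_i(x)<\alpha_i,\ 1\le i\le m\}=\inf\{\psi_0(x):\psi_i(x)<\alpha_i,\ 1\le i\le m\}.
$$
If both spaces are finite dimensional, the same holds with non-strict constraints.
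\end{theorem}

\begin{proof}
On $\HH\oplus\ell_2^{\,m+1}$ define
$$
\Phi^+(x,s_0,\dots,s_m)=\Phi(x)+(\|s_0\|^2,\dots,\|s_m\|^2),
$$
and define $\Psi^+$ in the same way. A small perturbation makes the coefficients in the hypothesis strictly positive, so both maps are definite. If some $\lambda_i<0$, the index in \eqref{dual} is infinite for $\Phi^+$ and for $\Psi^+$. If $\lambda\in\R_+^{m+1}$, the new variables do not change that index. Hence $g_j^{\Phi^+}=g_j^{\Psi^+}$ on $\R^{m+1}$ for $j\le m$. By Theorem \ref{nonhom},
$$
\overline{\Phi(\HH)+\R^{m+1}_+}=\overline{\Psi(\KK)+\R^{m+1}_+}.
$$
The system $\phi_0<\gamma$, $\phi_i<\alpha_i$ is solvable exactly when the open set $\{y:y_0<\gamma,\ y_i<\alpha_i\}$ meets this closure, and the same is true for $\Psi$. This proves the first assertion.

In finite dimension, a combination of the $\phi_i$ with positive coefficients has compact sublevel sets. So $\Phi(\HH)+\R_+^{m+1}$ is closed, and likewise for $\Psi$. The two sets are then equal, which gives the second assertion.
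\end{proof}

If all the functions are homogeneous and $m\ge2$, we may use Theorem \ref{polyak} instead in this proof. It is then enough that the indices of the nonnegative combinations agree after truncation at $m-1$. For $m=2$ only semidefiniteness is involved, as in the S-procedure of \cite[Theorem 4.1]{Polyak} and \cite[Proposition 4.2]{CFM}.

\section{Conclusions}

Polyak's theorem says that, for three forms with a positive invertible combination, the closed joint image is determined by which combinations have a negative direction. We have shown that for $m\ge3$ such forms on a given real Hilbert space it suffices to count negative directions up to $m-2$, and that this bound is optimal; see Theorem \ref{polyak} and Example \ref{sharp}. For definite non-homogeneous maps, the same information is carried by finitely many dual functions; see Theorem \ref{nonhom}.

Two questions remain open. The convexity theorem of \cite{CFM} needs only a positive definite combination, whereas our proof also uses its invertibility. We do not know whether Theorem \ref{polyak} holds under the weaker assumption for $m\ge4$. Also, the proof of Proposition \ref{stable} gives no explicit modulus, and we do not know whether $\delta$ can be taken proportional to $\varepsilon$.

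\end{document}
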